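\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{pseudocode}[theorem]{Pseudocode}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\as}{\mathrel{:\!\cdot}}
\newcommand{\Sep}{\operatorname{Sep}}
\newcommand{\Ninf}{\mathbb N_\infty}

\title{A dichotomy for linear analogical proportions in finite monoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An analogical proportion states that two pairs of objects are related in the same way. In Anti\'c's algebraic model, its truth depends on the rewrite rules which justify it. The $(k,\ell)$-fragment of the model admits only rules with at most $k$ variables, each occurring at most $\ell$ times on either side. This paper determines exactly when these fragments are decidable over a pseudovariety of finite monoids, with every element available as a constant: the $(k,\ell)$-fragment is undecidable if and only if $k=\infty$, $\ell<\infty$, and the pseudovariety contains the six-element Brandt monoid. In particular, when a finite algebra is part of the input, the linear fragment is undecidable although the unrestricted model is decidable. We also characterize the sets of fragments in which a single proportion of a finite algebra can hold. It follows that, over the class of finite algebras, any two fragments are incomparable.
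\end{abstract}

\maketitle

\section{Introduction}

\textbf{Analogical proportions} $a:b::c:d$ express that $c$ and $d$ are related in the same way as $a$ and $b$. They have been modelled axiomatically for words \citep{Lepage03}, logically for truth values \citep{Miclet09}, and by factorizations in semigroups \citep{Stroppa06}. The model of \citet{Antic22} applies to every algebra. It collects the rewrite rules $s\to t$ which transform both $a$ into $b$ and $c$ into $d$, and it requires that this set of \textbf{justifications} cannot be enlarged by choosing a different $d$.

Sets of justifications are hard to compute. For this reason, \citet{Antic24} introduced the \textbf{$(k,\ell)$-fragments}, where a rule has at most $k$ variables and each of them occurs at most $\ell$ times on either side. That paper describes the $(1,1)$-fragment in monoids of numbers and words with all elements distinguished, and it uses tree automata to treat the $(k,\infty)$-fragments of finite algebras for finite $k$. The same bound on the number of variables appears in related work on similarity and anti-unification \citep{AnticSim,AnticAU}. In its conclusion, \citet{Antic24} proposes the \textbf{linear fragment} $(\infty,1)$ as the next object of study, asks for \textbf{algorithms in finite algebras} with no bound on the number of variables, and asks whether the fragments form a \textbf{hierarchy}.

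The \textbf{purpose of this paper} is to answer the last two questions for all fragments in finite algebras, and to find the algebraic reason for the answer. Our main result is the \textbf{Dichotomy Theorem}~\ref{t:DT}. Let $\mathbf V$ be a pseudovariety of finite monoids, that is, a class closed under submonoids, quotients, and finite products, and regard every element of a monoid as a constant. Then
\[
 \text{the $(k,\ell)$-fragment is undecidable over $\mathbf V$}
 \quad\Leftrightarrow\quad
 k=\infty,\ \ \ell<\infty,\ \text{ and }\ B_2^1\in\mathbf V,
\]
where $B_2^1$ is the six-element \textbf{Brandt monoid}, well known for having no finite basis of identities \citep{Perkins69}. Thus linearity, which was meant to simplify the framework, turns a decidable problem into an undecidable one. Among pseudovarieties of monoids, a single small monoid accounts for this.

Specifically, in \S\ref{s:Sep} we express proportions by \textbf{separations} and settle the elementary cases $k<\infty$ and $\ell=\infty$ in all finite algebras. The full framework is decidable because variables with equal values can be merged. Merging increases the number of occurrences of a variable, so it is not available for finite $\ell$.

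In \S\ref{s:CT}, we show that variables can be \emph{deleted} instead, provided that $\mathbf V$ omits the Brandt monoid. The resulting \textbf{Collapse Theorem}~\ref{t:CT} covers all finite groups and all finite commutative or idempotent monoids. It combines a known property of such pseudovarieties \citep{Margolis81,Almeida94} with a Ramsey argument of the kind used in lower bounds for branching programs \citep{Alon88,Barrington95}.

In \S\ref{s:RT}, we prove a \textbf{Realization Theorem}~\ref{t:RT}. It compiles statements about the existence of rules into a single proportion, in a monoid which divides a power of $B_2^1$.

In \S\ref{s:DT}, we use it to encode the correspondence problem of \citet{Post46}. This completes the dichotomy and gives the exact \textbf{degree of undecidability}. The encoding follows the classical one for intersections of two-tape automata \citep{Rabin59}. The arrangement of the variables in four increasing sequences linked in a cycle comes from the theory of permutation classes \citep{Murphy03}.

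Finally, in \S\ref{s:HT} we prove a \textbf{Hierarchy Theorem}~\ref{t:HT}. In a finite algebra, the truth value of a proportion stabilizes as $k$ and $\ell$ grow, and this is the only law which relates different fragments in all finite algebras.

\section{Preliminaries}\label{s:P}

We recall the definitions of \citet{Antic22,Antic24} for a single underlying algebra. We assume basic facts about regular languages and Green's relations \citep[see e.g.][]{Almeida94}.

We write $\Ninf:=\{1,2,\ldots\}\cup\{\infty\}$, and $k,\ell$ always range over $\Ninf$. The empty word is $\varepsilon$. A \textit{\textbf{finite algebra}} has a finite universe and finitely many operations, given by their tables. Terms are built from a denumerable set $X$ of variables.

A \textit{\textbf{rule}} $s\to t$ is a pair of terms such that all variables of $t$ occur in $s$. It is a \textit{\textbf{$(k,\ell)$-rule}} iff it has at most $k$ variables, each occurring at most $\ell$ times in $s$ and at most $\ell$ times in $t$. The rule \textit{\textbf{justifies}} an \textit{\textbf{arrow}} $a\to b$ between elements of an algebra $\mathfrak A$ iff some assignment gives $s$ the value $a$ and $t$ the value $b$. It is \textit{\textbf{trivial}} iff it justifies all arrows of $\mathfrak A$. The set of $(k,\ell)$-rules justifying $a\to b$ is denoted by $\uparrow^{(k,\ell)}(a\to b)$.

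\begin{definition}\label{d:AP}
Given $a,b,c\in A$, put $J_z:=\ \uparrow^{(k,\ell)}(a\to b)\ \cap\uparrow^{(k,\ell)}(c\to z)$ for $z\in A$. The \textit{\textbf{arrow proportion}} $a\to b\as c\to d$ holds in the \textit{\textbf{$(k,\ell)$-fragment}} iff
\begin{enumerate}
\item all rules in $\uparrow^{(k,\ell)}(a\to b)\ \cup\uparrow^{(k,\ell)}(c\to d)$ are trivial; or
\item $J_d$ contains a non-trivial rule, and there is no $z\in A$ with $J_d\subsetneq J_z$.
\end{enumerate}
The \textit{\textbf{analogical proportion}} $a:b::_{(k,\ell)}c:d$ holds iff all of
\[
 a\to b\as c\to d,\qquad b\to a\as d\to c,\qquad c\to d\as a\to b,\qquad d\to c\as b\to a
\]
hold in the $(k,\ell)$-fragment. The \textit{\textbf{linear fragment}} is $(\infty,1)$, and the \textit{\textbf{full framework}} is $(\infty,\infty)$.
\end{definition}

The next observation follows by composing a substitution with an assignment.

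\begin{fact}\label{f:instance}
If a rule arises from $s\to t$ by substituting terms for variables, then every arrow which it justifies is justified by $s\to t$.
\end{fact}

\begin{convention}
As in the number and word domains of \citet{Antic24}, a monoid $M$ is regarded as the algebra $(M,\cdot,M)$ in which every element is distinguished. Its terms are thus words over $X\cup M$, where the empty word stands for the constant $1$.
\end{convention}

A monoid \textit{\textbf{divides}} $M$ iff it is a quotient of a submonoid of $M$. A \textit{\textbf{pseudovariety}} is a class of finite monoids closed under divisors and finite direct products. The \textit{\textbf{Brandt monoid}} $B_2^1$ consists of the $2\times2$ matrices $0,1,E_{11},E_{12},E_{21},E_{22}$ under multiplication, where the $E_{ij}$ are the matrix units. As a monoid with zero, it is presented by the generators $\alpha=E_{12}$ and $\beta=E_{21}$ and the relations
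\begin{equation}\label{e:Brandt}
 \alpha\beta\alpha=\alpha,\qquad \beta\alpha\beta=\beta,\qquad \alpha^2=\beta^2=0.
\end{equation}
We write $\mathbf B$ for the least pseudovariety containing $B_2^1$. It consists of the divisors of the finite powers of $B_2^1$.

\begin{definition}
The $(k,\ell)$-fragment is \textit{\textbf{decidable over}} a class of finite algebras iff some algorithm decides $a:b::_{(k,\ell)}c:d$ whenever it is given a member of the class and four of its elements. The algorithm need not test membership in the class.
\end{definition}

\section{Separations}\label{s:Sep}

In this section, we reduce proportions to statements of one simple form and deal with the elementary fragments.

\begin{definition}
For arrows $\rho_1,\rho_2,\rho_3$ of an algebra, the \textit{\textbf{separation}} $\Sep_{(k,\ell)}(\rho_1,\rho_2;\rho_3)$ is the statement that some $(k,\ell)$-rule justifies $\rho_1$ and $\rho_2$ but not $\rho_3$.
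\end{definition}

\begin{lemma}[Separation Lemma]\label{l:SL}
In a finite algebra, $a:b::_{(k,\ell)}c:d$ is equivalent to a boolean combination of separations. This combination is computable and does not depend on $(k,\ell)$.
\end{lemma}
\begin{proof}
An arrow $\rho$ has only trivial justifications iff $\Sep_{(k,\ell)}(\rho,\rho;\rho')$ fails for all $\rho'$. The set $J_d$ contains a non-trivial rule iff $\Sep_{(k,\ell)}(a\to b,c\to d;\rho')$ holds for some $\rho'$. Finally,
\begin{equation}\label{e:incl}
 J_z\not\subseteq J_{z'}\quad\Leftrightarrow\quad\Sep_{(k,\ell)}(a\to b,c\to z;c\to z').
\end{equation}
All remaining quantifiers in Definition~\ref{d:AP} range over the finite universe.
\end{proof}

The case $k<\infty=\ell$ of the next result is the one considered by \citet[\S9]{Antic24}.

\begin{proposition}\label{p:easy}
If $k<\infty$ or $\ell=\infty$, then the $(k,\ell)$-fragment is decidable over all finite algebras, uniformly in $k$ and $\ell$.
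\end{proposition}
\begin{proof}
It suffices to decide separations. Let $k<\infty$. For a term in $x_1,\ldots,x_k$, record its function $A^k\to A$ and the number of occurrences of each variable, truncated at $\ell+1$ (at $1$ if $\ell=\infty$). There are finitely many records, and the record of $f(s_1,\ldots,s_n)$ is determined by $f$ and the records of the $s_i$. We can therefore compute the records of all terms by closing those of the variables under the operations. The records of $s$ and $t$ determine whether $s\to t$ is a $(k,\ell)$-rule and which arrows it justifies.

Now let $k=\ell=\infty$, and take a rule which justifies $\rho_1$ and $\rho_2$ by assignments $\sigma$ and $\theta$ but does not justify $\rho_3$. Identify any two variables $x,y$ with $x\sigma=y\sigma$ and $x\theta=y\theta$. The new rule has at most $|A|^2$ variables and still justifies $\rho_1$ and $\rho_2$. By Fact~\ref{f:instance}, it does not justify $\rho_3$. Hence we may replace $k$ by $|A|^2$.
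\end{proof}

\section{Collapse Theorem}\label{s:CT}

We now turn to the fragments $(\infty,\ell)$ with $\ell$ finite and prove the positive half of the dichotomy. An element $p$ of a monoid $P$ is a \textit{\textbf{factor}} of $e$ iff $e\in PpP$. We begin with a known property of monoids which avoid $B_2^1$ \citep[see][]{Margolis81,Almeida94}, and we include its proof for completeness.

\begin{lemma}\label{l:DS}
Let $P$ be a finite monoid such that $B_2^1$ does not divide $P\times P$. If $e\in P$ is idempotent and $q$ is a product of factors of $e$, then $eqe$ lies in the group of units of the monoid $ePe$.
\end{lemma}
\begin{proof}
We first show that the $\mathcal J$-class $J$ of $e$ is closed under multiplication. Suppose that $p,p'\in J$ and $pp'\notin J$. Since $\mathcal J=\mathcal D$ in finite monoids, there is some $x\in J\cap Pp\cap p'P$. Then $x^2\in Ppp'P$ is not a factor of $e$. As $J$ contains an idempotent, there is some $y\in J$ with $xyx=x$ and $yxy=y$.

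Consider the submonoid of $P\times P$ generated by $\alpha:=(x,y)$ and $\beta:=(y,x)$. Its elements having a coordinate which is not a factor of $e$ form an ideal. Collapsing this ideal to $0$ gives a monoid which satisfies \eqref{e:Brandt} and $\alpha\neq0$. But every proper quotient of $B_2^1$ satisfies $\alpha=0$: if two matrices differ at the entry $(i,j)$, then multiplying by $E_{1i}$ on the left and $E_{j2}$ on the right turns them into $E_{12}$ and $0$. Hence $B_2^1$ divides $P\times P$, a contradiction.

Now let $y\in J$ be arbitrary, and let $p$ be a factor of $e$, say $e=upv$. Then $pve\in J$, so $ypve\in J$, and thus $yp\in J$. By induction, $eqe\in J$. It follows that $eqe$ is a factor of the identity of the finite monoid $ePe$, and therefore a unit.
\end{proof}

The \textit{\textbf{value}} of a word over the alphabet $P$ is the product of its letters. The next lemma shortens a word without changing its value, where certain positions may only be removed together. The order structure derived in the first half of its proof is familiar from ordered matchings \citep[cf.][]{Dudek25}.

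\begin{lemma}[Deletion Lemma]\label{l:DL}
Let $P$ be as in Lemma~\ref{l:DS}, let $r\geq1$, and put
\[
 C:=(2|P|^2)^{2r},\qquad m:=2|P|^r+r+3,\qquad R(|P|,r):=C^{Cm}.
\]
Suppose we are given a word $w$ over $P$ and at least $R(|P|,r)$ pairwise disjoint $r$-element sets of positions of $w$. Then the union of one or more of these sets can be deleted from $w$ without changing its value.
\end{lemma}
\begin{proof}
Order the given sets arbitrarily. To a pair $Y<Y'$ we assign the following data: which of the $2r$ positions of $Y\cup Y'$, read from left to right, belong to $Y$; the letters at these positions; and the values of the $2r-1$ gaps between them. There are at most $C$ possibilities. By Ramsey's theorem with its standard bound, there are $Y_1<\cdots<Y_m$ such that all pairs among them receive the same data. We call this property homogeneity. Let $y_j^1<\cdots<y_j^r$ be the elements of $Y_j$.

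Call $i<r$ a cut iff $y_j^i<y_{j'}^{i+1}$ for all $j,j'$. Splitting $\{1,\ldots,r\}$ after each cut gives at most $r$ intervals. The positions $y^i_j$ belonging to different intervals lie in disjoint stretches of $w$. We claim that each interval $[f,g]$ satisfies
\begin{equation}\label{e:order}
 y_j^g<y_{j'}^f\ \text{ for all }j<j',\qquad\text{or}\qquad y_j^g<y_{j'}^f\ \text{ for all }j>j'.
\end{equation}
For $f=g$, this is homogeneity. Otherwise, let $f\leq i<g$. Since $i$ is not a cut, we have $y_j^{i+1}<y_{j'}^i$ for some $j\neq j'$. By homogeneity, this holds for all $j<j'$ or for all $j>j'$. In the first case both $y_j^i$ and $y_j^{i+1}$ increase with $j$, and in the second case both decrease. So the same case occurs for all $i$ with $f\leq i<g$. In the first case,
\[
 y_1^g<y_2^{g-1}<\cdots<y_{1+g-f}^f,
\]
and homogeneity gives the first alternative of \eqref{e:order}. The second case is symmetric.

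Fix an interval $[f,g]$. For $2\leq j\leq m-1$, let $v_j$ be the stretch of $w$ which starts at $y_j^f$ and ends just before the next position of the form $y_{j'}^f$. Here $j'=j+1$ throughout or $j'=j-1$ throughout. The $v_j$ are adjacent in $w$, in increasing or decreasing order of $j$. By \eqref{e:order}, the positions of $Y_1\cup\cdots\cup Y_m$ within $v_j$ are exactly $y_j^f,\ldots,y_j^g$.

By homogeneity, all stretches which start at some $y_j^f$ and end just before some later position $y_{j'}^f$ have one value $e$. Two adjacent stretches of this kind form a third, so $e$ is idempotent. Again by homogeneity, the value $q$ of $v_j$ after deletion of the positions in $Y_j$ does not depend on $j$. It is a product of factors of $e$. By Lemma~\ref{l:DS}, $eqe$ has order at most $|P|$ in a group with identity $e$.

Let $h\leq|P|^r$ be the product of these orders over all intervals, and delete $Y_3,Y_5,\ldots,Y_{2h+1}$. Since $2h+1\leq m-2$, each altered stretch $v_j$ lies between two unaltered ones. For each interval, the stretch formed by $v_2,\ldots,v_{m-1}$ had the value $e$ and now has the value $(eqe)^h=e$. No other part of $w$ has changed.
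\end{proof}

For finite $\ell$, define $\kappa(n,\ell):=2\ell\cdot R(n^4,2\ell)$. Notice that $\kappa(n,\ell)\leq 2^{n^{O(\ell)}}$ for $n\geq2$.

\begin{theorem}[Collapse Theorem]\label{t:CT}
Let $\mathbf V$ be a pseudovariety with $B_2^1\notin\mathbf V$, and let $\ell<\infty$. For all $M\in\mathbf V$, all $a,b,c,d\in M$, and all $k\geq\kappa(|M|,\ell)$,
\[
 a:b::_{(\infty,\ell)}c:d\quad\Leftrightarrow\quad a:b::_{(k,\ell)}c:d.
\]
\end{theorem}
\begin{proof}
By the Separation Lemma~\ref{l:SL}, it suffices to show that every true separation $\Sep_{(\infty,\ell)}(\rho_1,\rho_2;\rho_3)$ has a witness with at most $\kappa(|M|,\ell)$ variables. Take a witness $s\to t$ with as few variables as possible, and let $\sigma$ and $\theta$ be assignments for $\rho_1$ and $\rho_2$.

The monoid $P:=M^4$ satisfies the hypothesis of Lemma~\ref{l:DS}, because $P\times P\in\mathbf V$. Turn the concatenation $st$ into a word $w$ over $P$ by replacing each symbol $\xi$ of $s$ by $(\xi\sigma,\xi\theta,1,1)$ and each symbol $\xi$ of $t$ by $(1,1,\xi\sigma,\xi\theta)$. The value of $w$ is $(s\sigma,s\theta,t\sigma,t\theta)$.

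Every variable occupies at most $2\ell$ positions. If there were more than $\kappa(|M|,\ell)$ variables, then for some $r\leq 2\ell$ at least $R(|P|,r)$ of them would occupy exactly $r$ positions. By the Deletion Lemma~\ref{l:DL}, we could replace some of these variables by $1$ and still justify $\rho_1$ and $\rho_2$. By Fact~\ref{f:instance}, the new rule would not justify $\rho_3$. This contradicts minimality.
\end{proof}

\begin{pseudocode}\label{a:DS}
Let $\ell<\infty$ and $M\in\mathbf V$ with $B_2^1\notin\mathbf V$. To decide $a:b::_{(\infty,\ell)}c:d$:
\begin{enumerate}
\item Run through the $(\kappa(|M|,\ell),\ell)$-rules in which no two constants are adjacent.
\item For each of them, find the justified arrows by trying all assignments, and record the separations which it witnesses.
\item Evaluate the boolean combination of Lemma~\ref{l:SL}.
\end{enumerate}
The rules have length $O(\ell\cdot\kappa(|M|,\ell))$, so for fixed $\ell$ the algorithm runs in exponential space.
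\end{pseudocode}

\section{Realization Theorem}\label{s:RT}

A proportion consists of four arrow proportions, and each of them compares one element with all others, over all rules and all assignments. In this section, we construct monoids in $\mathbf B$ in which only certain intended comparisons matter.

\subsection{Tests}

We work with tuples $\vec w=(w_1,\ldots,w_m)$ of words. The $w_i$ are the \textit{\textbf{segments}} and $m\geq1$ is the \textit{\textbf{width}}. A tuple is \textit{\textbf{empty}} iff all of its segments are.

\begin{definition}
Let $\Gamma$ be a finite alphabet of \textit{\textbf{colors}}. Take a finite directed graph whose edge set is a subset of $\Gamma$, with loops and parallel edges allowed, and take vertices $p_1,q_1,\ldots,p_m,q_m$. The associated \textit{\textbf{walk set}} consists of all $\vec w\in(\Gamma^\ast)^m$ such that each $w_i$, after deletion of the colors which are not edges, is a walk from $p_i$ to $q_i$. The empty walk is allowed when $p_i=q_i$. A subset of $(\Gamma^\ast)^m$ is \textit{\textbf{admissible}} iff it is a boolean combination of walk sets.
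\end{definition}

\begin{example}\label{x:adm}
The condition ``$\gamma$ does not occur in $w_i$'' defines a walk set. To see this, let the only edge $\gamma$ be a loop at a vertex $p$, let $p_i=q_i$ be a second vertex, and let all other $p_j,q_j$ equal $p$. Hence ``$w_i=\varepsilon$'', ``$\gamma$ occurs in $\vec w$'', and ``$\vec w$ is not empty'' are admissible conditions.
\end{example}

\begin{definition}
A \textit{\textbf{plain rule}} $\vec u\to\vec v$ consists of two tuples in $(X^\ast)^m$ containing the same non-empty set of variables. It is a \textit{\textbf{plain $(k,\ell)$-rule}} iff $u_1\cdots u_m\to v_1\cdots v_m$ is a $(k,\ell)$-rule.

A \textit{\textbf{shape}} is a pair $(U,V)$ of admissible subsets of $(\Gamma^\ast)^m$. A plain rule \textit{\textbf{matches}} it iff $\vec u\sigma\in U$ and $\vec v\sigma\in V$ for some substitution $\sigma:X\to\Gamma^\ast$ which does not erase all variables of the rule.

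A \textit{\textbf{test}} consists of one \textit{\textbf{required}} shape and finitely many \textit{\textbf{forbidden}} shapes, all of the same width. It is \textit{\textbf{true at $(k,\ell)$}} iff some plain $(k,\ell)$-rule matches the required shape and none of the forbidden ones.
\end{definition}

\begin{theorem}[Realization Theorem]\label{t:RT}
Let $\Phi$ be a finite conjunction of implications $S\Rightarrow S_1\vee\cdots\vee S_n$ between tests, where $n\geq0$ may vary and the empty disjunction is false. From $\Phi$ one can compute a monoid $M\in\mathbf B$ and elements $a,b,c,d\in M$ such that, for all $k,\ell\in\Ninf$,
\[
 a:b::_{(k,\ell)}c:d\quad\Leftrightarrow\quad\Phi\text{ is true at }(k,\ell).
\]
\end{theorem}

The proof occupies the rest of this section. The $i$-th implication contributes a competitor $d_i$ of $d$, and this competitor will have strictly more justifications than $d$ exactly when the implication fails.

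\subsection{The monoid}

Suppose that $\Phi$ has $N$ implications, and put $D:=\{d,d_1,\ldots,d_N\}$. List the occurrences of tests in $\Phi$ as $T_1,\ldots,T_r$. Let $T_j$ have width $m_j$ and required shape $(U_j,V_j)$, and put
\[
 Z_j:=\begin{cases}
 \{d_i\}&\text{if $T_j$ is the premise of the $i$-th implication,}\\
 D\setminus\{d_i\}&\text{if $T_j$ occurs in the conclusion of the $i$-th implication.}
 \end{cases}
\]
For $z\in D\setminus Z_j$, let $\mathcal F_{j,z}$ consist of copies of the forbidden shapes of $T_j$. For $z\in Z_j$, let $\mathcal F_{j,z}$ consist of one shape over a single color, both components of which contain all tuples of width $m_j$. Every plain rule of that width matches this shape.

We rename colors so that the required shapes and all shapes in all $\mathcal F_{j,z}$ have pairwise disjoint alphabets. We add new colors $o$, $\star$, and $o_z,\bullet_z$ for $z\in D$. The \textit{\textbf{source colors}} are $o$ and the colors of the required shapes. All others are \textit{\textbf{target colors}}.

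Put $m_0:=1$. For $0\leq j\leq r$ and $0\leq i\leq m_j$, take new letters $\$^j_i$ and $\#^j_i$, called \textit{\textbf{separators}}, and write
\[
 \langle\vec w\rangle_j:=\$^j_0\,w_1\,\$^j_1\cdots w_{m_j}\,\$^j_{m_j},
 \qquad
 [\vec w]_j:=\#^j_0\,w_1\,\#^j_1\cdots w_{m_j}\,\#^j_{m_j}.
\]
For a set $U$ of tuples, $\langle U\rangle_j$ and $[U]_j$ are the sets of words obtained in this way from the \emph{non-empty} tuples in $U$. Let $U^\star_j$ be the set of tuples of width $m_j$, over all colors, in which $\star$ occurs. Let $V^\bullet_{j,z}$ be the set of tuples of width $m_j$ over the single color $\bullet_z$. Over the alphabet $\Omega$ of all colors and separators, we define the following languages, where $j$ ranges over $1,\ldots,r$:
\begin{align*}
 W_a&:=\{\langle o\rangle_0\}\cup\bigcup_j\langle U_j\rangle_j,\\
 W_b&:=\{[o]_0\}\cup\bigcup_j[V_j]_j,\\
 W_c&:=\{\langle o_z\rangle_0\mid z\in D\}\cup\bigcup_j\langle U^\star_j\rangle_j\cup\bigcup_{j}\bigcup_{z\in D}\ \bigcup_{(U,V)\in\mathcal F_{j,z}}\langle U\rangle_j,\\
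 W_z&:=\{[o_z]_0\}\cup\bigcup_j[V^\bullet_{j,z}]_j\cup\bigcup_j\ \bigcup_{(U,V)\in\mathcal F_{j,z}}[V]_j\qquad(z\in D).
\end{align*}
Let $w\sim w'$ iff $pwq\in W\Leftrightarrow pw'q\in W$ for all $p,q\in\Omega^\ast$ and each of these languages $W$. This is a congruence, and we define $M:=\Omega^\ast/{\sim}$.

\begin{lemma}\label{l:M}
The monoid $M$ belongs to $\mathbf B$ and is computable from $\Phi$. The languages $W_a,W_b,W_c$, and $W_z$ for $z\in D$ are distinct classes of $\sim$.
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the family of languages over $\Omega$ recognized by homomorphisms into finite powers of $B_2^1$. It is closed under boolean operations.

Take a directed graph whose edges are some of the letters of $\Omega$, and two vertices $p\neq q$. We claim that $\mathcal B$ contains the language of words which, after deletion of the non-edges, are walks from $p$ to $q$. For vertices $u,v$, put $v(u):=1$ if $u=v$ and $v(u):=2$ otherwise. Let $\varphi_v:\Omega^\ast\to B_2^1$ send the non-edges to $1$ and each edge from $u$ to $u'$ to $E_{v(u)v(u')}$. A word $w$ belongs to the language iff $\varphi_v(w)=E_{v(p)v(q)}$ for all $v$, which proves the claim.

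Fix $j$ and a set $\Gamma$ of colors, and omit the index $j$. The set $F$ of all $\langle\vec w\rangle$ with $\vec w\in(\Gamma^\ast)^m$ is an intersection of two such languages. In the first graph, $\$_0,\ldots,\$_m$ form a path, the letters of $\Gamma$ are non-edges, and all other letters are loops at an unreachable vertex. In the second, $\$_0$ and $\$_m$ form a path of length two, and all other letters are loops at its middle vertex.

Given a walk set over $\Gamma$, add to its graph two new vertices $q_0$ and $p_{m+1}$, and let $\$_i$ be an edge from $q_i$ to $p_{i+1}$ for $0\leq i\leq m$. A word $\langle\vec w\rangle\in F$ then gives a walk from $q_0$ to $p_{m+1}$ iff $\vec w$ lies in the walk set. Using Example~\ref{x:adm}, we get $\langle U\rangle\in\mathcal B$ for every admissible $U$, and likewise $[U]\in\mathcal B$.

All sets of tuples in the definition of the languages $W$ are admissible. So one homomorphism into a power of $B_2^1$ recognizes them all. Its kernel refines $\sim$, and hence $M\in\mathbf B$. Each step is effective, and $M$ can be computed from finite automata for the languages.

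The languages are non-empty. Each of their words contains a color, and a comparison of separators and colors shows that they are pairwise disjoint. The letters $\$^j_0,\#^j_0$ occur only at the beginning of these words and $\$^j_{m_j},\#^j_{m_j}$ only at the end. Consequently, if $w\in W$, then $pwq\in W'$ holds iff $p=q=\varepsilon$ and $W'=W$. Thus each $W$ is a single class.
\end{proof}

We denote these classes by $a,b,c$, and $z\in D$, so that $D\subseteq M$. After choosing a representative word for each constant, the sides of a rule become words over $X\cup\Omega$. The rule $s\to t$ then justifies $a\to b$ iff $s\sigma\in W_a$ and $t\sigma\in W_b$ for some $\sigma:X\to\Omega^\ast$, and similarly for $c\to z$.

\subsection{The justifications}

The next lemma says that the relevant separations are witnessed by plain rules only.

\begin{lemma}\label{l:plain}
For all $z,z'\in D$ and $k,\ell\in\Ninf$, the separation $\Sep_{(k,\ell)}(a\to b,c\to z;c\to z')$ holds in $M$ iff some test $T_j$ with $z\in Z_j$ and $z'\notin Z_j$ is true at $(k,\ell)$.
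\end{lemma}
\begin{proof}
Words of $W_a\cup W_c$ share no separator with words of $W_b$ or of any $W_{z''}$, $z''\in D$. Therefore, in a substitution witnessing $a\to b$ or $c\to z''$, every variable which occurs on both sides of the rule receives a word of colors.

Consider first a rule
\begin{equation}\label{e:framed}
 \langle\vec u\rangle_j\to[\vec v]_j,\qquad\text{where $j\geq1$ and $\vec u\to\vec v$ is plain.}
\end{equation}
Under such a substitution, its two sides contain the same non-empty set of colors. This set does not contain $\star$, which never occurs on the right. The left side thus comes from one of our shapes, and since their alphabets are disjoint, the right side comes from the same shape. We obtain:
\begin{itemize}
\item the rule justifies $a\to b$ iff $\vec u\to\vec v$ matches the required shape of $T_j$;
\item it justifies $c\to z''$ iff $\vec u\to\vec v$ matches a shape in $\mathcal F_{j,z''}$, that is, iff $z''\in Z_j$ or $\vec u\to\vec v$ matches a forbidden shape of $T_j$.
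\end{itemize}
This proves the implication from right to left. It also proves the converse, once we know that a true separation has a witness of the form \eqref{e:framed}.

So let a $(k,\ell)$-rule $s\to t$ justify $a\to b$ by $\sigma$ and $c\to z$ by $\theta$, and suppose that it does not justify $c\to z'$. By Fact~\ref{f:instance}, we may remove all variables which are erased by both $\sigma$ and $\theta$.

\emph{The right-hand side.} All variables of $t$ occur in $s$, so they receive words of colors. No color is a constant of $t$, since $t\sigma$ has only source colors and $t\theta$ has only target colors. No variable precedes the first separator or follows the last, since both substitutions would erase it. Hence $t=[\vec v]_j$ for some $j\geq0$ and some non-empty $\vec v\in(X^\ast)^{m_j}$. In particular, every color of $t\sigma$ occurs in $s\sigma$, and every color of $t\theta$ occurs in $s\theta$.

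If $j=0$, then $t\sigma=[o]_0$ and $s\sigma=\langle o\rangle_0$, and on both sides the letter $o$ comes from a variable. Replacing $o$ by $o_{z'}$ in the values of $\sigma$ would justify $c\to z'$. So $j\geq1$. Both $s\sigma$ and $s\theta$ then contain a color different from $o$ and from all $o_{z''}$. Hence each of them has the form $\langle\vec w\rangle_i$ for some $i\geq1$.

\emph{The variables.} Suppose that a variable $y$ occurs in $s$ but not in $t$. Choose $\tau\in\{\sigma,\theta\}$ with $y\tau\neq\varepsilon$, and write $s\tau=\langle\vec w\rangle_i$. We change $\tau$ in two ways. In the values of the variables of $t$, we replace every letter by $\bullet_{z'}$. In $y\tau$, we insert $\star$ after the first letter, or before it if that letter is $\$^i_{m_i}$. The new substitution maps $s$ into $\langle U_i^\star\rangle_i\subseteq W_c$ and $t$ into $[V^\bullet_{j,z'}]_j\subseteq W_{z'}$, a contradiction. So $s$ and $t$ have the same variables.

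\emph{The left-hand side.} The letter $\star$ is not a constant of $s$, since it is absent from $s\sigma$. It is not in the $\theta$-value of a variable of $s$, since it is absent from $t\theta$. Thus $s\theta$ avoids $\star$, and by the definition of $W_c$ it has only target colors. The argument used for $t$ now gives $s=\langle\vec u\rangle_i$ with $\vec u\in(X^\ast)^{m_i}$. Finally, $i=j$, because $s\sigma$ contains a color of the required shape of $T_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:RT}]
Consider the $(1,1)$-rules
\[
 \langle x\rangle_0\to[x]_0\qquad\text{and}\qquad[x]_0\to\langle x\rangle_0,
\]
which belong to every fragment. For $w\in\Omega^\ast$, each of $\langle w\rangle_0\in W_a$ and $[w]_0\in W_b$ is equivalent to $w=o$. Moreover, $[w]_0\in W_z$ iff $w=o_z$, and $\langle w\rangle_0\in W_c$ iff $w=o_z$ for some $z\in D$. So the first rule transforms $a$ only into $b$, and it transforms $c$ exactly into the elements of $D$. The second rule transforms $b$ only into $a$, and $d$ only into $c$. In particular, both are non-trivial.

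Each of the three arrow proportions
\[
 b\to a\as d\to c,\qquad c\to d\as a\to b,\qquad d\to c\as b\to a
\]
thus has a non-trivial justification which is lost when its last element is changed. So all three hold in every fragment.

It remains to consider $a\to b\as c\to d$. By the first rule, $J_d$ contains a non-trivial justification, and $J_d\subseteq J_z$ implies $z\in D$. By \eqref{e:incl}, Lemma~\ref{l:plain}, and the choice of the sets $Z_j$,
\begin{align*}
 J_{d_i}\not\subseteq J_d&\quad\Leftrightarrow\quad\text{the premise of the $i$-th implication is true at $(k,\ell)$},\\
 J_d\not\subseteq J_{d_i}&\quad\Leftrightarrow\quad\text{the conclusion of the $i$-th implication is true at $(k,\ell)$}.
\end{align*}
Hence $J_d\subsetneq J_{d_i}$ iff the $i$-th implication fails, and $J_d$ is maximal iff $\Phi$ is true at $(k,\ell)$.
\end{proof}

\section{Dichotomy Theorem}\label{s:DT}

An instance of \textit{\textbf{Post's correspondence problem}} is a list $(g_1,h_1),\ldots,(g_n,h_n)$ of pairs of non-empty words over $\{0,1\}$. A solution is a non-empty sequence of indices with $g_{i_1}\cdots g_{i_t}=h_{i_1}\cdots h_{i_t}$. Every recursively enumerable set is many-one reducible to the set of solvable instances, which is in particular undecidable \citep[cf.][]{Post46}. We shall express solvability by a test.

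Fix a finite $\lambda\geq1$ and consider tuples of width $2\lambda$. Segments $2i-1$ and $2i$ form the $i$-th \textit{\textbf{round}}. The \textit{\textbf{gap shapes}} use a single color. Each of them demands that one specified round on one specified side be empty, and it demands nothing else. Their components are admissible by Example~\ref{x:adm}.

\begin{fact}\label{f:gap}
A plain rule matches no gap shape iff each of its variables occurs in every round on both sides.
\end{fact}
\begin{proof}
If a variable is missing from a round, send it to the color and erase all others. Conversely, if a substitution makes a round empty, then every variable which it does not erase is missing from that round.
\end{proof}

Call a plain rule \textit{\textbf{tight}} iff each of its variables occurs exactly once in every round on both sides. By Fact~\ref{f:gap}, a plain $(\infty,\lambda)$-rule is tight iff it matches no gap shape. This is where the bound on occurrences is used. A variable of a tight rule $\vec u\to\vec v$ has \textit{\textbf{type}} $(p,q)\in\{1,2\}^2$ iff it occurs in $u_p$ and in $v_q$.

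The \textit{\textbf{inversion shape}} $I_{pq}=(U,V)$ uses two colors $\alpha$ and $\beta$. Call a word alternating iff it contains neither $\alpha\alpha$ nor $\beta\beta$, and define
\begin{align*}
 U&:=\{\vec w\mid w_p\in(\alpha\beta)^\ast,\ w_{3-p}=\varepsilon,\ \text{and $w_3,\ldots,w_{2\lambda}$ are alternating}\},\\
 V&:=\{\vec w\mid w_q\in(\beta\alpha)^\ast,\ w_{3-q}=\varepsilon,\ \text{and $w_3,\ldots,w_{2\lambda}$ are alternating}\}.
\end{align*}
Both sets are admissible. Indeed, apart from the emptiness condition, each is a finite union of walk sets of the cycle with the two edges $\alpha$ and $\beta$.

\begin{fact}\label{f:inv}
A tight rule does not match $I_{pq}$ iff its variables of type $(p,q)$ occur in the same order in $u_p$ and in $v_q$.
\end{fact}
\begin{proof}
Suppose that $x$ precedes $y$ in $u_p$ and follows $y$ in $v_q$. Send $x$ to $\alpha$ and $y$ to $\beta$, and erase the other variables. By tightness, every segment then contains each color at most once, so we have a match.

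Conversely, in a match every variable which is not erased has type $(p,q)$. If these variables occurred in the same order, then $u_p$ and $v_q$ would have the same non-empty image. But $(\alpha\beta)^\ast\cap(\beta\alpha)^\ast=\{\varepsilon\}$.
\end{proof}

\begin{lemma}[Correspondence Lemma]\label{l:PCP}
From a finite $\lambda\geq1$ and an instance of Post's correspondence problem, one can compute a test which is true at $(\infty,\lambda)$ iff the instance has a solution.
\end{lemma}
\begin{proof}
The forbidden shapes are the gap shapes and the four inversion shapes. The required shape uses four disjoint sets of colors,
\begin{align*}
 \Gamma_{11}&:=\{\iota_1,\ldots,\iota_n\},&
 \Gamma_{12}&:=\{\mathsf g_{ij}\mid 1\leq i\leq n,\ 1\leq j\leq|g_i|\},\\
 \Gamma_{21}&:=\{\mathsf h_{ij}\mid 1\leq i\leq n,\ 1\leq j\leq|h_i|\},&
 \Gamma_{22}&:=\{0,1\}.
\end{align*}
Writing $w[j]$ for the $j$-th letter of $w$, put
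\begin{align*}
 K_1&:=\{\iota_i\,\mathsf g_{i1}\cdots\mathsf g_{i|g_i|}\mid 1\leq i\leq n\}^\ast,&
 K_2&:=\{\mathsf h_{ij}\,h_i[j]\mid\mathsf h_{ij}\in\Gamma_{21}\}^\ast,\\
 K'_1&:=\{\iota_i\,\mathsf h_{i1}\cdots\mathsf h_{i|h_i|}\mid 1\leq i\leq n\}^\ast,&
 K'_2&:=\{\mathsf g_{ij}\,g_i[j]\mid\mathsf g_{ij}\in\Gamma_{12}\}^\ast.
\end{align*}
Thus $K_p$ is a language over $\Gamma_{p1}\cup\Gamma_{p2}$, and $K'_q$ is a language over $\Gamma_{1q}\cup\Gamma_{2q}$. The required shape is
\[
 \big((K_1\times K_2)^\lambda,\ (K'_1\times K'_2)^\lambda\big),
\]
where the powers are cartesian.

We check that its components are walk sets. The language $K_1$ consists of the closed walks at the common vertex of $n$ otherwise disjoint cycles. The language $K_2$ consists of the closed walks at $v$ in a graph with vertices $v,v_0,v_1$, where $\mathsf h_{ij}$ leads from $v$ to $v_{h_i[j]}$, and the colors $0$ and $1$ lead from $v_0$ and $v_1$, respectively, back to $v$. The disjoint union of these two graphs has every color as an edge exactly once, and it yields $(K_1\times K_2)^\lambda$. The second component is symmetric.

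Call a quadruple $(w_1,w_2,w'_1,w'_2)\in K_1\times K_2\times K'_1\times K'_2$ consistent iff it is not empty and, for all $p,q$, the words $w_p$ and $w'_q$ have the same projection to $\Gamma_{pq}$. In a consistent quadruple, let $\iota_{i_1}\cdots\iota_{i_t}$ be the common projection to $\Gamma_{11}$. Agreement on $\Gamma_{12}$ shows that $w'_2$ projects to $g_{i_1}\cdots g_{i_t}$ on $\Gamma_{22}$. Agreement on $\Gamma_{21}$ shows that $w_2$ projects to $h_{i_1}\cdots h_{i_t}$ on $\Gamma_{22}$. These two words are therefore equal, and $t\geq1$ because the quadruple is not empty. Conversely, a solution determines a consistent quadruple in the same way. It remains to show that the test is true at $(\infty,\lambda)$ iff a consistent quadruple exists.

$(\Rightarrow)$ Let $\vec u\to\vec v$ witness the test, and let $\sigma$ match it with the required shape. The rule is tight. The value of a variable of type $(p,q)$ occurs within a word of $K_p$ and within a word of $K'_q$, so it lies in $\Gamma_{pq}^\ast$. By Fact~\ref{f:inv}, the variables of this type occur in the same order in $u_p$ and $v_q$. Hence $u_p\sigma$ and $v_q\sigma$ have the same projection to $\Gamma_{pq}$. Some variable is not erased, and it occurs in the first round. So $(u_1\sigma,u_2\sigma,v_1\sigma,v_2\sigma)$ is consistent.

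$(\Leftarrow)$ Given a consistent quadruple, replace the $j$-th letter from $\Gamma_{pq}$ in both $w_p$ and $w'_q$ by a variable $x_{pqj}$, and repeat each of the two resulting rounds $\lambda$ times. This gives a tight rule which matches the required shape. By Facts~\ref{f:gap} and~\ref{f:inv}, it matches no forbidden shape.
\end{proof}

\begin{example}
The instance $(0,01),(11,1)$ has the solution $1,2$. For $\lambda=1$, and with the letters $x,y,z,w$ for variables of type $(1,1),(1,2),(2,1),(2,2)$, the proof yields the linear justification
\[
 \$_0\;x_1y_1x_2y_2y_3\;\$_1\;z_1w_1z_2w_2z_3w_3\;\$_2
 \ \to\
 \#_0\;x_1z_1z_2x_2z_3\;\#_1\;y_1w_1y_2w_2y_3w_3\;\#_2.
\]
\end{example}

We can now prove the main result of the paper.

\begin{theorem}[Dichotomy Theorem]\label{t:DT}
Let $\mathbf V$ be a pseudovariety of finite monoids, each taken with all elements distinguished, and let $k,\ell\in\Ninf$. The $(k,\ell)$-fragment is undecidable over $\mathbf V$ iff
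\[
 k=\infty\quad\text{and}\quad\ell<\infty\quad\text{and}\quad B_2^1\in\mathbf V.
\]
\end{theorem}
\begin{proof}
If $k<\infty$ or $\ell=\infty$, apply Proposition~\ref{p:easy}. So let $k=\infty$ and $\ell<\infty$. If $B_2^1\notin\mathbf V$, apply Pseudocode~\ref{a:DS}. Otherwise, $\mathbf B\subseteq\mathbf V$. Given an instance of Post's correspondence problem, let $T$ be the test of Lemma~\ref{l:PCP} for $\lambda=\ell$. Apply the Realization Theorem~\ref{t:RT} to the implication with premise $T$ and empty conclusion. We obtain a monoid in $\mathbf V$ in which $a:b::_{(\infty,\ell)}c:d$ holds iff the instance has no solution.
\end{proof}

\begin{corollary}
Over the class of all finite algebras, the $(k,\ell)$-fragment is decidable iff $k<\infty$ or $\ell=\infty$. In particular, the linear fragment is undecidable and the full framework is decidable.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{p:easy} with Theorem~\ref{t:DT} for the pseudovariety of all finite monoids.
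\end{proof}

\begin{remark}
Undecidability does not depend on having unboundedly many constants. The only constants in the rules \eqref{e:framed} and in the two rules from the proof of Theorem~\ref{t:RT} are separators, and all other rules were only subject to exclusion arguments. So the proof remains valid if only the separators are distinguished. The reduction above has $4\ell+6$ of them. Thus the linear fragment is undecidable over finite algebras with one associative operation and ten constants.
\end{remark}

The same construction gives the exact degree of undecidability. Recall that a set is \textit{\textbf{truth-table reducible}} to the halting problem iff one can compute, from each input, a boolean combination of finitely many halting statements which is true exactly when the input belongs to the set.

\begin{theorem}\label{t:degree}
Let $\ell<\infty$. The set of true $(\infty,\ell)$-proportions of finite algebras is truth-table reducible to the halting problem. Conversely, every set which is truth-table reducible to the halting problem is many-one reducible to it, by a reduction producing only monoids in $\mathbf B$.
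\end{theorem}
\begin{proof}
A true separation can be confirmed by searching for a witness, so the first claim follows from the Separation Lemma~\ref{l:SL}.

For the second, consider a boolean combination of halting statements $H_1,\ldots,H_n$. Describe each falsifying row of its truth table by the set $I\subseteq\{1,\ldots,n\}$ of statements which are true in that row. The combination is equivalent to the conjunction, over these sets $I$, of
\[
 \bigwedge_{i\in I}H_i\quad\Rightarrow\quad\bigvee_{i\notin I}H_i.
\]
The premise is itself a halting statement. Translate it, and each $H_i$ in the conclusion, into an instance of Post's correspondence problem. Then apply Lemma~\ref{l:PCP} with $\lambda=\ell$, followed by Theorem~\ref{t:RT}.
\end{proof}

In particular, neither the true nor the false linear proportions of finite monoids are recursively enumerable. Hence neither admit a sound and complete effective proof system.

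\section{The $(k,\ell)$-hierarchy}\label{s:HT}

The sets of justifications grow with $k$ and $\ell$. We now determine how the truth of a proportion can vary with them.

\begin{definition}
The \textit{\textbf{spectrum}} of four elements $a,b,c,d$ of an algebra is the set of all $(k,\ell)\in\Ninf^2$ such that $a:b::_{(k,\ell)}c:d$.
\end{definition}

\begin{lemma}\label{l:Q}
For all finite $\mu,\lambda\geq1$, there is a test $Q_{\mu,\lambda}$ which is true at $(k,\ell)$ iff $k\geq\mu$ and $\ell\geq\lambda$.
\end{lemma}
\begin{proof}
Let $w$ be a word of $\mu$ distinct colors, and let $w^r$ be its reverse. We use width $2\lambda$, forbid the gap shapes, and require
\[
 \big(\{(w,\varepsilon,\ldots,w,\varepsilon)\},\ \{(w^r,\varepsilon,\ldots,w^r,\varepsilon)\}\big).
\]
Both components are walk sets of a path.

In a match with the required shape, the value of each variable occurs within both $w$ and $w^r$, so it has length at most one. Hence a witness has at least $\mu$ variables. By Fact~\ref{f:gap}, each of them occurs at least $\lambda$ times on either side. Conversely, replacing the $\mu$ colors by $\mu$ variables gives a plain $(\mu,\lambda)$-rule which witnesses the test.
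\end{proof}

\begin{theorem}[Hierarchy Theorem]\label{t:HT}
For any set $Y\subseteq\Ninf^2$, the following are equivalent:
\begin{enumerate}
\item $Y$ is a spectrum in some finite algebra.
\item $Y$ is a spectrum in some monoid of $\mathbf B$, with all elements distinguished.
\item There is a finite $n\geq1$ such that, for all $k,\ell\in\Ninf$,
\[
 (k,\ell)\in Y\quad\Leftrightarrow\quad(\min\{k,n\},\min\{\ell,n\})\in Y.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The implication $(2)\Rightarrow(1)$ is immediate.

$(1)\Rightarrow(3)$. Every rule is finite. So the pairs $(k,\ell)$ at which a given separation holds form a union of quadrants $\{(k,\ell)\mid k\geq\mu,\ \ell\geq\lambda\}$ with finite corners $(\mu,\lambda)$. A set of pairs of natural numbers has only finitely many minimal elements \citep{Dickson13}, so finitely many quadrants suffice. A finite algebra has finitely many triples of arrows, and we let $n$ bound the coordinates of all the corners obtained from them. Truncating $k$ and $\ell$ at $n$ then changes no separation, and the Separation Lemma~\ref{l:SL} applies.

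$(3)\Rightarrow(2)$. For $\mu,\lambda\leq n$, consider the implication
\[
 Q_{\mu,\lambda}\quad\Rightarrow\quad Q_{\mu+1,\lambda}\vee Q_{\mu,\lambda+1},
\]
where a disjunct having an index $n+1$ is omitted. By Lemma~\ref{l:Q}, it fails at $(k,\ell)$ iff $\min\{k,n\}=\mu$ and $\min\{\ell,n\}=\lambda$. Apply the Realization Theorem~\ref{t:RT} to the conjunction of these implications over all $(\mu,\lambda)\in\{1,\ldots,n\}^2\setminus Y$.
\end{proof}

\begin{corollary}
For any two distinct fragments $(k,\ell)$ and $(k',\ell')$, there is a finite monoid in which some proportion holds in the first fragment and fails in the second.
\end{corollary}
\begin{proof}
Choose $n$ larger than each finite number among $k,\ell,k',\ell'$. Apply Theorem~\ref{t:HT} to the set of pairs having the same truncation at $n$ as $(k,\ell)$.
\end{proof}

\section{Conclusion}

This paper determined which fragments of the algebraic framework of analogical proportions are decidable, over all finite algebras and over each pseudovariety of finite monoids with all elements distinguished. It also described all ways in which a proportion of a finite algebra can depend on the fragment. We close with some directions for further work.

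The Collapse Theorem in \S\ref{s:CT} deletes variables, and thereby relies on the identity element. It would be interesting to find the boundary of decidability for \textbf{pseudovarieties of semigroups}, and for classes with several operations such as \textbf{finite rings and lattices}.

The construction in \S\ref{s:RT} needs constants for its separators. We do not know whether the linear fragment is decidable over \textbf{finite monoids without distinguished elements}.

On the decidable side, Pseudocode~\ref{a:DS} uses exponential space for fixed $\ell$, and we have proved no matching lower bound. The \textbf{exact complexity} of the linear fragment over finite groups and finite commutative monoids remains to be determined.

Finally, the monoids of \S\ref{s:HT} are built for the purpose. Which \textbf{spectra occur for numbers, words, and sets} is a separate question, which our results leave open.

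\end{document}
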